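# How Many Attention Heads Does Pretraining Pay For? Saturation, Capacity, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang, Yang and Wang (2023) bound the pretraining error of a depth-$D$ transformer with $h$ softmax heads per layer through a complexity term of order $D^2\log h$. Counting parameters gives $D^2h\log h$ instead. For their architecture, with fixed embedding dimension $d\ge5$ and bounded weights, we ask: (a) How many heads can one layer make use of? (b) What is the capacity of the whole network? (c) What is the smallest achievable pretraining error? For (a), we prove that every attention layer can be pruned to $O(\log^{2d-1}(h/\varepsilon))$ reweighted heads with error $\varepsilon$ on contexts of all lengths, and that this exponent is optimal. For (b), we prove that the metric entropy and the largest number of shattered contexts are both of order
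$$\mathcal C=D^2\log h\cdot\min\{h,\ (D\log h)^{2d-1}\},$$
with no logarithmic gap. For (c), we show that the minimax total variation error from $N\le h^{10D}$ independent examples is of order $\min\{1,\sqrt{\mathcal C/N}\}$. Thus the factor $D^2$ in the complexity is necessary and the factor $\log h$ is too small. The parameter count is also inaccurate: at fixed depth the capacity is only $\Theta((\log h)^{2d})$.

## 1 Introduction

In the Bayesian account of In-Context Learning (ICL) by Zhang et al. (2023), a perfectly pretrained model performs Bayesian model averaging, and an actual model additionally pays its pretraining error. Their Theorem 5.3 bounds this error for softmax transformers with normalization and bounded weights. The bound does not grow with the context length. Its complexity term is
$$\bar D\log(1+N_{\rm p}T_{\rm p}\bar B),\qquad \bar D=D^2d(d_F+d_h+d)+d\,d_y, \tag{1.1}$$
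where $N_{\rm p}T_{\rm p}$ is the number of training examples and $\bar B$ is proportional to the number $h$ of heads.

The number of heads enters (1.1) only through a logarithm, although every head has its own weights. This comes from their PAC-Bayes calculation, which counts the dimensions of one head per layer. Counting all the heads introduces a factor $h$. That repair leaves open whether heads really are nearly free, and whether the quadratic dependence on depth is needed. We therefore study three questions. **(a)** How many heads can one attention layer make use of? **(b)** How does the capacity of the network depend on heads and depth together? **(c)** What is the smallest pretraining error of any estimator?

To answer **(a)**, we show that heads saturate. At accuracy $e^{-k}$, all bounded heads lie close to one linear space of dimension $O(k^{2d-1})$, whatever the context length. This gives a pruning bound with an optimal exponent (Proposition 4.1).

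To answer **(b)**, we determine the capacity up to a constant factor (Theorem 4.2). A network can amplify a signal by $h^{\Theta(D)}$, so about $D\log h$ digits of a layer's output matter. At that precision the effective number of heads is $\min\{h,(D\log h)^{2d-1}\}$. We construct networks of constant width that store order $D\log h$ bits per effective head, in a constant fraction of the layers, and output whichever bit the context requests.

To answer **(c)**, we derive the minimax rate and show that maximum likelihood attains it (Theorem 5.1). We also show that the dependence on $h$ in (1.1) fails already for a vocabulary of $d+1$ words (Proposition 5.2).

## 2 Related Work

**Generalization of Transformers.** Edelman et al. (2022), Trauger and Tewari (2024) and Li et al. (2026) proved norm-based upper bounds that grow polynomially with the number of heads. Kong et al. (2026) bounded the risk of next-token prediction with an estimation term linear in that number. Cao et al. (2026) obtained two-sided pretraining bounds in terms of a parameter budget and the context distribution. Zucker et al. (2026) studied nonparametric rates for multi-head interaction models.

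The closest work is that of Yang, Srebro and Li (2026). For hard attention with $W$ unrestricted weights, no normalization and context length $L$, they proved that the VC dimension is $O(WD\log(LW))$. They nearly matched this with one architecture within the parameter budget, which stores the labels in a wide affine embedding. We treat softmax attention with bounded weights and prove matching bounds for each pair $(D,h)$ at constant width, where the labels must be stored in the heads. The resulting capacity can be polylogarithmic in $W$. To our knowledge, neither the saturation law nor a tight bound in heads and depth was known for this class.

**The Number of Heads.** Michel et al. (2019) observed that many trained heads can be removed. Mahdavi et al. (2024) proved that one layer memorizes a number of examples linear in $h$, under linear independence assumptions on the data. Su and Liu (2026) found that the exponent of the number of affine regions saturates at $h=d$ in a zero-temperature, single-query model. Our saturation concerns a different quantity and arises from the analyticity of softmax.

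**Techniques.** Polylogarithmic entropy of analytic classes goes back to Kolmogorov and Tikhomirov (1959), and Alman and Song (2023) used polynomial approximation of bounded attention for fast computation. Recovering monomials from a smooth activation by varying its weights is an idea of Mhaskar (1996). Bit extraction is due to Bartlett et al. (1998, 2019). We use it with the sawtooth compositions of Telgarsky (2016), and we take from Yang et al. (2026) the idea of letting the context decode many bits per layer. The new ingredients are the exact dimension count for heads, a well-conditioned family of heads attaining it, and a decoder that runs while all $d$ coordinates are used for addressing.

## 3 Preliminary

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^d$, $\Pi$ for the projection onto it, $e_i$ for the standard basis vectors, and $x[i]$ for the $i$-th coordinate of $x$. A *context* is a finite sequence $X=(x_1,\dots,x_L)$ of tokens in $\mathbb B$. For contexts of equal length, $\|X-\tilde X\|=\max_j\|x_j-\tilde x_j\|$.

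**Attention and Transformers.** We use the architecture of Zhang et al. (2023, Section 5.1), written with column vectors. Put
$$m_X(y)=\frac{\sum_jx_j\,e^{\langle y,x_j\rangle}}{\sum_je^{\langle y,x_j\rangle}}.$$
A *head* $(M,V)$, where $M=W^K(W^Q)^\top$, maps a token $x$ to $Vm_X(Mx)$. The matrices $W^Q,W^K$ are $d\times d_h$, for any $1\le d_h\le d$, and $V$ is $d\times d$. A layer acts on each token by
$$x'=\Pi\Big(\gamma_1x+\sum_{i=1}^hV_i\,m_X(M_ix)\Big),\qquad x''=\Pi\big(\gamma_2x'+A_2\,\mathrm{ReLU}(A_1x')\big),$$
where the feed-forward module has $d_F$ neurons. Let $F_\theta(X)$ be the mean token after $D$ layers. The next-token distribution on $[d_y]$ is
$$\mathbb P_\theta(\cdot\mid X)=\mathrm{softmax}(AF_\theta(X)).$$

The parameter set $\Theta$ requires $|\gamma_1|,|\gamma_2|\le1$ and Frobenius norm at most $B$ for every $W^Q,W^K,V,A_1,A_2$ and $A$. We have set the token radius and the output temperature to one. Zhang et al. bound $A$ in a different norm, which affects only constants.

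Throughout, we fix $d\ge5$, $d_F\ge5$, $d_y\ge2$ and $B\ge4$, and let $D\ge6$ and $h\ge2$ vary. The positive constants $c,C,C_1,\dots$, and those implicit in $\asymp$, depend only on $(d,d_F,d_y,B)$. The values of $c$ and $C$ may change from line to line.

**Capacity.** Let $\mathcal N(\varepsilon)$ be the smallest size of an $\varepsilon$-net of $\Theta$ for the pseudometric
$$\sup_{X}\max_{y}\big|\log\mathbb P_\theta(y\mid X)-\log\mathbb P_{\tilde\theta}(y\mid X)\big|,$$
where $X$ ranges over contexts of all lengths. Contexts $X_1,\dots,X_P$ are *shattered with margin* $\rho$ if, for every $\sigma\in\{\pm1\}^P$, some $\theta\in\Theta$ satisfies $F_\theta(X_i)=\rho\sigma_ie_1$ for all $i$. Finally, define
$$h_{\rm eff}=\min\{h,(D\log h)^{2d-1}\},\qquad\mathcal C=D^2\,h_{\rm eff}\log h.$$

## 4 Capacity of Multi-Head Transformers

### 4.1 Attention Heads Saturate

We begin with a single attention module.

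**Proposition 4.1 (Optimal Pruning).**

(i) For any $h$ heads and any $\varepsilon\in(0,1/2]$, there are weights $\lambda_i\ge0$ with sum $h$, at most $C\log^{2d-1}(h/\varepsilon)$ of them nonzero, such that
$$\Big\|\sum_{i=1}^h(1-\lambda_i)V_i\,m_X(M_ix)\Big\|\le\varepsilon\quad\text{for all contexts }X\text{ and all }x\in\mathbb B. \tag{4.1}$$

(ii) For every sufficiently small $\varepsilon$, there is a family of $h\ge c\log^{2d-1}(h/\varepsilon)$ heads for which (4.1) fails for every $\lambda\in\mathbb R^h$ with a zero entry.

Expanding a head to degree $k$ in the entries of $M$ would give order $k^{d^2}$ terms. However, the head uses $M$ only through $Mx$. Its degree-$j$ term pairs a monomial of degree $j$ in the query with a context coefficient indexed by another monomial of degree $j$. There are order $j^{2d-2}$ such pairs, and summing over $j\le k$ gives the exponent $2d-1$. The proofs are in Appendices B.1 and B.3.

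### 4.2 Matching Bounds in Heads and Depth

**Theorem 4.2 (Capacity).**

(i) For $\varepsilon\in(0,1/2]$ and $n=D\log h+\log(1/\varepsilon)$,
$$\log\mathcal N(\varepsilon)\le C\,Dn\min\{h,n^{2d-1}\}.$$

(ii) For every $L\ge24$, at least $c\,D^2h_{\rm eff}\log\min\{h,L\}$ contexts of length at most $L$ are shattered with margin $1$.

Consequently, $\log\mathcal N(\varepsilon)\asymp\mathcal C$ for $h^{-10D}\le\varepsilon\le1/4$, and the largest number of contexts shattered with margin $1$ is also of order $\mathcal C$.

The quantity $D^2\log h$ in (1.1) is therefore the capacity per effective head. The three expressions compare as follows.

| Regime | Term (1.1) | Parameter count | True capacity |
|---|---|---|---|
| $h$ fixed | $D^2$ | $D^2$ | $D^2$ |
| $h\le(D\log h)^{2d-1}$ | $D^2\log h$ | $D^2h\log h$ | $D^2h\log h$ |
| $h\ge(D\log h)^{2d-1}$ | $D^2\log h$ | $D^2h\log h$ | $D^{2d+1}(\log h)^{2d}$ |

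The lower bound uses heads of rank at most one and five feed-forward neurons per layer. Contexts of length at most $\max\{h,24\}$ attain the full capacity, and contexts of length at most $24$ lose at most the factor $\log h$. The proof is in Appendices B.2 and B.4.

## 5 Minimax Analysis of Pretraining

### 5.1 Pretraining Setting

We observe $N$ independent pairs $(X,y)$ with $X\sim\nu$ and $y\sim\mathbb P_{\theta^*}(\cdot\mid X)$. This is the realizable case with one prediction per trajectory, $T_{\rm p}=1$, which Zhang et al. (2023) use for masked prediction. Define
$$\mathcal R_{\rm TV}(N,L)=\inf_{\hat{\mathbb P}}\ \sup_{\nu,\ \theta^*\in\Theta}\ \mathbb E\,\mathbb E_{X\sim\nu}\,\mathrm{TV}\big(\mathbb P_{\theta^*}(\cdot\mid X),\hat{\mathbb P}(\cdot\mid X)\big).$$
Here $\nu$ is supported on contexts of length at most $L\le\infty$, and the estimator need not be a transformer. Define $\mathcal R_{\rm KL}$ in the same way, with the loss $\mathrm{KL}(\mathbb P_{\theta^*}\|\hat{\mathbb P})$.

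### 5.2 The Optimal Pretraining Error

**Theorem 5.1 (Minimax Rate).** If $L\ge\max\{h,24\}$ and $2\le N\le h^{10D}$, then
$$\mathcal R_{\rm TV}(N,L)\asymp\min\Big\{1,\sqrt{\mathcal C/N}\Big\},\qquad\mathcal R_{\rm KL}(N,L)\asymp\min\{1,\mathcal C/N\}.$$
The maximum likelihood estimator over $\Theta$ attains both rates. The lower bounds hold for every $N$.

For fixed $h$, the optimal total variation error is thus $\min\{1,D/\sqrt N\}$. The generalization term of Zhang et al. (2023) is $D^2\log N/\sqrt N$ in this setting. It can be improved by a factor $D\log N$ and no further. The proof is in Appendix C.1.

### 5.3 Pretraining with a Fixed Vocabulary

Theorem 4.2 lets the input tokens range over a ball. Since (1.1) also depends on the vocabulary size $d_y$, one might hope that it holds when inputs and outputs share a small vocabulary. The next result rules this out.

**Proposition 5.2 (Fixed Vocabulary).** Let the vocabulary be $\{0,e_1,\dots,e_d\}$, with $d_y=d+1$. At least $c(\log h)^d$ contexts over this vocabulary are shattered with margin $(4d)^{-2}$. Hence the minimax total variation error over such contexts is at least $c\min\{1,\sqrt{(\log h)^d/N}\}$.

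In this example the tokens are bounded and the next-token probabilities are bounded below. The target is realizable, and the examples are independent, so the mixing time is constant. For fixed depth and confidence level, Theorem 5.3 of Zhang et al. (2023) would give error $O(N^{-1/4}+N^{-1/2}\log(Nh))$. With $N=\lfloor(\log h)^d\rfloor$ and $h\to\infty$, this tends to zero while our lower bound stays constant. The dependence on $h$ in that theorem therefore has to be changed. The proof of the proposition is in Appendix C.2.

# Appendix

## A Conclusion

At fixed width and weight bound, the capacity of a softmax transformer is $D^2h_{\rm eff}\log h$ up to constants, and this quantity governs the minimax pretraining error. Heads count in full until their number reaches $(D\log h)^{2d-1}$. After that they contribute only polylogarithmically.

We have not determined how the constants depend on $d$ and $B$. At practical embedding dimensions the threshold is out of reach, so the unsaturated regime is the relevant one. The construction uses real arithmetic, and the minimax theorem concerns one prediction per trajectory. The cases $d\le4$ and $D\le5$ are not treated.

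## B Proofs for Section 4

We use two elementary facts. First, if complex numbers $s_j$ satisfy $|\operatorname{Im}s_j|\le1$, then taking real parts gives
$$\Big|\sum_je^{s_j}\Big|\ge\cos(1)\sum_j|e^{s_j}|\ge\frac12\sum_j|e^{s_j}|. \tag{B.1}$$
Second, softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence, for $x,\tilde x\in\mathbb B$ and $\|M\|_{\rm F},\|\tilde M\|_{\rm F}\le B^2$,
$$\|m_X(Mx)-m_{\tilde X}(\tilde M\tilde x)\|\le C\big(\|X-\tilde X\|+\|x-\tilde x\|+\|M-\tilde M\|_{\rm F}\big). \tag{B.2}$$

### B.1 Proof of Proposition 4.1(i)

By (B.1), $m_X$ is holomorphic and has norm at most $2$ on $\{y\in\mathbb C^d:\|\operatorname{Im}y\|<1\}$. This set contains a product of Bernstein ellipses around $[-B^2,B^2]$ with a fixed parameter $\varrho>1$. Apply the Chebyshev coefficient bound (Trefethen, 2013, Theorem 8.1) in each variable. It shows that the coefficient of multi-index $\alpha$ has norm at most $C\varrho^{-|\alpha|}$. Truncating at total degree $k$ gives a polynomial
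$$p_X(y)=\sum_{|\alpha|\le k}c_\alpha(X)\,y^\alpha,\qquad\sup_{\|y\|\le B^2}\|m_X(y)-p_X(y)\|\le Ce^{-ck},$$
uniformly in $X$.

Write $(Mx)^\alpha=\sum_{|\beta|=|\alpha|}M^{(\alpha,\beta)}x^\beta$ with scalars $M^{(\alpha,\beta)}$. Then
$$Vp_X(Mx)=\sum_{|\alpha|=|\beta|\le k}\big(M^{(\alpha,\beta)}V\big)\,c_\alpha(X)\,x^\beta.$$
This is a linear function of the array $\Psi(M,V)=(M^{(\alpha,\beta)}V)_{\alpha,\beta}$. The array does not involve $X$ or $x$, and its dimension is
$$r=d^2\sum_{j=0}^k\binom{j+d-1}{d-1}^2\le Ck^{2d-1}.$$

By Carathéodory's theorem, $\sum_i\Psi(M_i,V_i)=\sum_i\lambda_i\Psi(M_i,V_i)$ for some $\lambda_i\ge0$ with sum $h$, at most $r+1$ of them nonzero. The polynomial parts of (4.1) then cancel, and the remainder is at most $2hB\cdot Ce^{-ck}$. Taking $k=\lceil C\log(h/\varepsilon)\rceil$ completes the proof. ∎

### B.2 Proof of Theorem 4.2(i)

The projection $\Pi$ is nonexpansive. By (B.2) and $h\ge2$, every layer is therefore $h^C$-Lipschitz in its input. Let $\eta=\varepsilon h^{-C_0D}$ for a large constant $C_0$.

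Prune a layer to accuracy $\eta$ by Proposition 4.1(i). At most $m=C\min\{h,n^{2d-1}\}$ heads remain, and their value matrices have norm at most $hB$. The pruned layer is described by $O(m)$ real numbers. Round its matrices and scalars to nets of radius $\eta h^{-C}$ in the balls containing them. By (B.2), the output changes by at most a further $\eta$.

Every layer is thus uniformly within $2\eta$ of a member of a fixed family of at most $e^{Cmn}$ maps. Each of these maps sends contexts to contexts.

Replace the layers of a network by their approximations one at a time, from first to last. Each error passes only through original layers, so $F_\theta$ changes by at most $2D\eta h^{CD}\le\varepsilon/(16B)$. Round $A$ to accuracy $\varepsilon/16$. Since log-softmax is $2$-Lipschitz in $\ell_\infty$, the log-probabilities change by at most $\varepsilon/4$ in total.

There are at most $e^{CDmn}$ approximating networks. For each one that is used, choose one element of $\Theta$ that it approximates. These elements form an $\varepsilon$-net. ∎

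### B.3 Independent Heads and Proof of Proposition 4.1(ii)

Consider contexts $z=(z_1,\dots,z_8)$ with $z_8=0$ and $\sum_iz_i[1]=0$. We parametrize them by the $7d-1$ entries of $z_1,\dots,z_7$ other than $z_7[1]$. Let $E$ be the box in which $z_i[d]\in[1/4,1/3]$ for $i\le7$ and every other free entry has modulus at most $1/(100d)$. All tokens of a context in $E$ have norm at most $1/2$.

For $w=(a,b)\in[-1/d,1/d]^{2d}$, define
$$\Phi_w(z)=\frac18\sum_{i=1}^8\big\langle b,\ m_z(\langle a,z_i\rangle b)\big\rangle.$$
This is the first output coordinate of the head $(ba^\top,e_1b^\top)$, averaged over the tokens of $z$.

For $k\ge7$, let $I_k$ be the set of pairs of multi-indices $(\alpha,\beta)$ in $d$ variables with $|\alpha|=j$ and $|\beta|=j+1$, where $j\ge3$ is odd and $2j+1\le k$. Then $|I_k|\asymp k^{2d-1}$.

**Lemma B.1.** For $k\ge7$ and $1\le m\le|I_k|$, there are $w_1,\dots,w_m$ and $z^1,\dots,z^m\in E$ such that
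$$\|\lambda\|_1\le e^{Ck}\max_{l\in[m]}\Big|\sum_i\lambda_i\Phi_{w_i}(z^l)\Big|\quad\text{for all }\lambda\in\mathbb R^m.$$
In particular, the matrix $(\Phi_{w_i}(z^l))$ is invertible.

*Proof.* We verify the hypotheses of Lemma D.1. Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. By (B.1), the $\Phi_w$ are holomorphic and uniformly bounded when every free entry lies in the rectangle $\{|\operatorname{Re}\zeta|<1,\ |\operatorname{Im}\zeta|<c\}$, for small $c$.

For $q,u\in\mathbb C^d$ near zero, substitute
$$z=Z(q,u)=(u,u,-u,-u,q,q,-2q,0),$$
which satisfies the linear constraint. Put $\xi=\langle b,u\rangle$ and $\chi=\langle b,q\rangle$. Then $\langle b,m_z(sb)\rangle=G'(s)/G(s)$, where
$$G(s)=\tfrac18\big(4\cosh(s\xi)+2e^{s\chi}+e^{-2s\chi}+1\big).$$
Since $G$ depends only on $(s\xi,s\chi)$, we can write $G'/G=\sum_{j\ge0}s^jQ_{j+1}(\xi,\chi)$ with $Q_{j+1}$ homogeneous of degree $j+1$.

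At $\chi=0$ we have $G=\cosh^2(s\xi/2)$, so $G'/G=\xi\tanh(s\xi/2)$. Hence $Q_{j+1}(\xi,0)=t_j\xi^{j+1}$, where $\tanh(s/2)=\sum_jt_js^j$. The partial fraction expansion
$$\tanh(s/2)=\sum_{r\ge0}\frac{4s}{s^2+(2r+1)^2\pi^2}$$
shows that $|t_j|\ge4\pi^{-j-1}$ for odd $j$.

The part of $\Phi_w(Z(q,u))$ of total degree $2j+1$ is $\frac18\sum_i\langle a,z_i\rangle^j\,Q_{j+1}(\xi,\chi)$. For odd $j$, the terms from $\pm u$ cancel in this sum, leaving $\sum_i\langle a,z_i\rangle^j=(2-2^j)\langle a,q\rangle^j$. The part of degree $j$ in $q$ and $j+1$ in $u$ is therefore
$$\frac{2-2^j}{8}\,t_j\,\langle a,q\rangle^j\langle b,u\rangle^{j+1}.$$
Multinomial coefficients are at least one. So, for $(\alpha,\beta)\in I_k$, the coefficient of $q^\alpha u^\beta$ equals $c_{\alpha\beta}\,a^\alpha b^\beta$ with $|c_{\alpha\beta}|\ge\pi^{-k}$. Now apply Lemma D.1 to any $m$ elements of $I_k$. ∎

*Proof of Proposition 4.1(ii).* Let $k$ be the largest integer with $e^{Ck}<1/\varepsilon$, where $C$ is the constant of Lemma B.1. Take the $h=|I_k|$ heads given by that lemma. Then $\log(h/\varepsilon)\asymp k$.

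If $\lambda$ has a zero entry, the vector $(1-\lambda_i)_i$ has $\ell_1$ norm at least one. By the lemma, for some $z^l$ the first coordinate of the error in (4.1), averaged over the tokens, has modulus at least $e^{-Ck}>\varepsilon$. ∎

### B.4 Proof of Theorem 4.2(ii)

We first give the construction with free parameters.

**Proposition B.2.** There is a constant $C_1$ with the following property. Let $k\ge7$, $S\ge1$, $R\ge2$, $K\ge2$ and $1\le m\le\min\{h-1,|I_k|\}$ be integers. Put $\Gamma=k+S+R\log K$ and $J=\lfloor R\log_4K\rfloor$. If
$$S+R+2\le5D/6\quad\text{and}\quad C_1\Gamma\le D\log h,$$
then $SmJ$ contexts of length $L_0=16K-8$ are shattered with margin $1$.

*Proof.* The proof has five steps.

- Encode the labels and define the contexts.
- Store the codes in the heads of $S$ layers.
- Select the requested code.
- Extract the requested digit.
- Amplify the result.

We set $\delta=e^{-C_2\Gamma}$, where the large constant $C_2$ is fixed in Step 2. Unless stated otherwise, $\gamma_1=\gamma_2=1$, and all unspecified matrices are zero.

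**Step 1: Encode the labels and define the contexts.**

Index the labels as $\sigma_{t,l,j}$ with $(t,l,j)\in[S]\times[m]\times[J]$. Define the codes
$$v_{t,l}=4^{-J-1}+\sum_{j=1}^J4^{-j}\,\mathbf 1\{\sigma_{t,l,j}=1\}\in(0,1/3),\qquad v_{S+1,l}=0.$$
Let $\operatorname{tri}(x)=\operatorname{dist}(x,2\mathbb Z)$. The number $4^jv_{t,l}$ is the sum of an even integer, the $j$-th digit, and a remainder in $(0,1/3)$. Hence $\sigma_{t,l,j}(\operatorname{tri}(4^jv_{t,l})-\frac12)\ge\frac16$. Since $\operatorname{tri}$ is $1$-Lipschitz,
$$|\tilde v-v_{t,l}|\le4^{-J-2}\ \Longrightarrow\ 0<\tilde v<1\ \text{ and }\ \sigma_{t,l,j}\big(\operatorname{tri}(4^j\tilde v)-\tfrac12\big)\ge\tfrac1{10}. \tag{B.3}$$

Let $\mathcal T$ be the list containing two copies of $(-1)^{i-1}i$ for each $1\le i<K$, and one copy of $(-1)^{K-1}K$. It has $2K-1$ entries and satisfies
$$\sum_{\tau\in\mathcal T}|\tau|=K^2,\qquad\sum_{\tau\in\mathcal T}\operatorname{sgn}(\tau)\min\{\omega,|\tau|\}=\operatorname{tri}(\omega)\quad\text{for }\omega\in[0,K]. \tag{B.4}$$
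The second identity holds because both sides vanish at zero and have slope $(-1)^{i-1}$ on $(i-1,i)$.

Take $w_i=(a_i,b_i)$ and $z^l$ from Lemma B.1. For the index $(t,l,j)$, put $U=\delta K^R4^{-j}\ge\delta$. The context $X_{t,l,j}$ consists of two kinds of tokens.

- *Address tokens:* $2K-1$ copies of each of $z^l_1,\dots,z^l_7$.
- *Work tokens:* the token $(1-2t)|\tau|U\,e_3+\tau U\,e_4$ for each $\tau\in\mathcal T$.

The contexts do not depend on the labels, and the network below does not depend on the index $(t,l,j)$. We fix an index and follow the computation.

Let $\bar X$ be $X_{t,l,j}$ with its work tokens replaced by zero. It has the same empirical distribution as $z^l$. In particular, its first coordinate has mean zero.

Every feed-forward neuron will have the form
$$[f]_*=\mathrm{ReLU}(f(x)-x[d]),$$
where $f$ is a signed sum of at most two of $x[2],x[3],x[4]$. On a token within distance $1/20$ of an original address token, $f(x)<1/5\le x[d]$, so all neurons vanish. Since $d\ge5$ and we write only to coordinates $1$ to $4$, the work tokens always have $x[d]=0$. On them the neurons are ordinary ReLUs.

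**Step 2: Store the codes.**

Number the first $S+1$ layers $s=0,\dots,S$. Put $g_{0,l}=0$ and $g_{s,l}=v_{s,l}-v_{s+1,l}$ for $s\in[S]$. For $s<S$, Lemma B.1 gives $\lambda_s\in\mathbb R^m$ with
$$\sum_i\lambda_{s,i}\Phi_{w_i}(z^l)=\delta(g_{s+1,l}-g_{s,l})\ \text{ for all }l\in[m],\qquad\|\lambda_s\|_1\le\delta e^{Ck}. \tag{B.5}$$
Set $\lambda_S=0$.

Layer $s$ uses the $m$ heads $(b_ia_i^\top,\ \lambda_{s,i}e_1b_i^\top)$ and the uniform head $(0,\ e_2e_1^\top)$. Let $\mu_s$ be the mean of coordinate $1$ at the input of this layer, so that $\mu_0=0$. The uniform head adds $\mu_s$ to coordinate $2$ of every token. The feed-forward module then adds
$$\Big([-x[3]]_*-[x[2]-x[3]]_*\Big)e_2+2\Big([x[4]]_*+[-x[4]]_*\Big)e_3. \tag{B.6}$$

We bound the distance $\Delta$ between the current context and $\bar X$. Initially $\Delta\le2SK^{R+1}\delta$. Since $|\mu_s|\le\Delta$, an attention module increases $\Delta$ to at most $2\Delta+\|\lambda_s\|_1$. While $\Delta\le1/20$, the feed-forward module fixes the address tokens and multiplies the norm of a work token by at most $4$. By induction, throughout these layers,
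$$\Delta\le\Delta_*:=8^{S+1}\big(2SK^{R+1}+e^{Ck}\big)\delta\le\delta e^{C\Gamma},$$
provided $C_2$ is large enough that $\Delta_*\le1/20$. In particular, $\Pi$ acts as the identity.

Only the first $m$ heads change coordinate $1$. Compare their outputs on the current context with their outputs on $\bar X$. By (B.2) and (B.5),
$$\big|\mu_{s+1}-\mu_s-\delta(g_{s+1,l}-g_{s,l})\big|\le C\|\lambda_s\|_1\Delta_*.$$
Summing twice gives, for $1\le s_1\le s_2\le S$,
$$\Big|\sum_{s=s_1}^{s_2}\mu_s-\delta(v_{s_1,l}-v_{s_2+1,l})\Big|\le CS^2\delta e^{Ck}\Delta_*\le\delta^2e^{C\Gamma}\le\delta\,4^{-J-2}. \tag{B.7}$$
The constants denoted by $C$ do not depend on $C_2$, and $4^J\le e^\Gamma$. We can therefore fix $C_2$ so that the last inequality holds. Every sum $\sum_{s=s_1}^{s_2}\mu_s$ then has modulus at most $\delta$.

**Step 3: Select the requested code.**

On a work token, (B.6) increases coordinate $3$ by $2|\tau|U$ in each layer. The feed-forward module of layer $s$ therefore sees
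$$x[3]=(2(s-t)+1)\,|\tau|U.$$
This is at most $-\delta$ for $s<t$, and at least $\delta$ for $s\ge t$.

If $|x[2]|\le\delta$, the coefficient of $e_2$ in (B.6) equals $-x[2]$ in the first case and zero in the second. So coordinate $2$ is reset in the layers before $t$, and accumulates the $\mu_s$ from layer $t$ onward. The condition $|x[2]|\le\delta$ holds inductively by (B.7).

After layer $S$, every work token thus has
$$x[2]=\sum_{s=t}^S\mu_s=\delta\tilde v,\qquad x[4]=\tau U,\qquad\text{where }|\tilde v-v_{t,l}|\le4^{-J-2}.$$

**Step 4: Extract the requested digit.**

Number the next $R+1$ layers $r=0,\dots,R$. Layer $r=0$ uses no heads, and each later one uses only $(0,e_2e_1^\top)$. In all of them $\gamma_2=0$, and the feed-forward module outputs
$$\Big([x[4]+x[2]]_*-[x[4]-x[2]]_*-[x[2]]_*\Big)e_1+\frac{[x[4]]_*-[-x[4]]_*}{KL_0}\,e_4. \tag{B.8}$$
In layer $r=R$, we also subtract $([x[4]]_*+[-x[4]]_*)/(2K^2)$ from coordinate $1$.

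Layer $r=0$ maps the address tokens to zero. Afterwards they enter each feed-forward module as multiples of $e_2$. These multiples are nonnegative by the induction below, so the tokens are mapped to zero again.

On a work token with $x[2]\ge0$, the first coordinate of (B.8) is $\operatorname{sgn}(x[4])\min\{x[2],|x[4]|\}$. Define
$$U_r=U(KL_0)^{-r},\qquad\omega_0=\delta\tilde v/U=4^j\tilde v/K^R\in[0,1],\qquad\omega_{r+1}=K\operatorname{tri}(\omega_r)\in[0,K].$$
We claim that the feed-forward module of layer $r$ receives work tokens with $x[2]=U_r\omega_r$ and $x[4]=\tau U_r$. Step 3 gives this for $r=0$. If it holds for some $r<R$, then by (B.4) the mean of coordinate $1$ after that layer is
$$U_r\operatorname{tri}(\omega_r)/L_0=U_{r+1}\omega_{r+1}\ge0.$$
The next attention module writes this mean into coordinate $2$, which (B.8) has cleared. This proves the claim. All tokens have norm at most $3KU\le1$ after the first feed-forward module, so $\Pi$ again acts as the identity.

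Since $K$ is an integer, $\omega_r\equiv\pm K^r\omega_0\pmod 2$. Hence $\operatorname{tri}(\omega_R)=\operatorname{tri}(4^j\tilde v)$. By both identities in (B.4), the mean of coordinate $1$ after layer $R$ is
$$\mu=\frac{U_R}{L_0}\Big(\operatorname{tri}(4^j\tilde v)-\frac12\Big).$$
By (B.3), it satisfies
$$\sigma_{t,l,j}\,\mu\ge\frac{\delta(KL_0)^{-R}}{10L_0}\ge e^{-C_3\Gamma}.$$

**Step 5: Amplify the result.**

At least $D/6$ layers remain. In each of them set $\gamma_1=0$ and use $h$ copies of the head $(0,e_1e_1^\top)$. Such a layer replaces every token by $\Pi(h\mu e_1)$, where $\mu$ is the current mean of coordinate $1$. With $C_1=6C_3$ we have $h^{D/6}\ge e^{C_3\Gamma}$, and therefore
$$F_\theta(X_{t,l,j})=\sigma_{t,l,j}\,e_1.$$

It remains to check that $\theta\in\Theta$. Step 2 uses $m+1\le h$ heads per layer. All query, key and value matrices have norm at most $1$, since $\|\lambda_s\|_1\le\Delta_*\le1$. The modules (B.6) and (B.8) use at most five neurons, with $\|A_1\|_{\rm F}^2\le12$ and $\|A_2\|_{\rm F}^2\le10$. These bounds are admissible because $B\ge4$. ∎

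*Proof of Theorem 4.2(ii).* Let $\alpha=\min\{1/10,\,1/(10C_1)\}$, and choose
$$k=\max\{7,\lceil\alpha D\log h\rceil\},\quad S=\lceil\alpha D\rceil,\quad R=S+1,\quad K=\max\big\{2,\big\lfloor(\min\{h,L\}/16)^\alpha\big\rfloor\big\}.$$
Take $m=\min\{h-1,|I_k|\}$. Then $L_0\le L$. The number $S+R+2$ equals $5$ if $\alpha D\le1$ and is at most $7\alpha D$ otherwise, so it is at most $5D/6$. Moreover, $\Gamma\le11+5\alpha D\log h$.

Proposition B.2 therefore applies whenever $D\log h\ge22C_1$. It gives the required number of contexts, because
$$S\ge cD,\qquad m\ge c\,h_{\rm eff},\qquad J\ge cD\log\min\{h,L\}.$$
If $D\log h<22C_1$, then $\mathcal C$ is bounded and a single context suffices. The context $(e_1)$ is shattered by taking $\gamma_1=\pm1$ in the first layer and identity maps elsewhere. This proves (ii).

Finally, suppose that $P$ contexts are shattered with margin $1$, and take $A=e_1e_1^\top$. Changing a label changes the log-odds of outputs $1$ and $2$ by $2$. The $2^P$ networks thus have pairwise distance at least $1$, so $\log\mathcal N(1/4)\ge P\log2$. Together with (i) and (ii), this gives the last assertion of the theorem. ∎

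## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Step 1: Lower bound.**

We use Assouad's method (see Tsybakov, 2009). Suppose that $P$ contexts are shattered with a fixed margin $\rho$, and let $\nu$ be uniform on them. Take $A=\eta e_1e_1^\top$ with $\eta=c\min\{1,\sqrt{P/N}\}$. At each context we can then choose freely between the laws $Q_\pm=\mathrm{softmax}(\pm\eta\rho e_1)$. They satisfy
$$\mathrm{TV}(Q_+,Q_-)\ge c\eta,\qquad\mathrm{KL}(Q_+\|Q_-)\le C\eta^2.$$

Consider two sign vectors that differ at one context. The corresponding sample laws have KL divergence at most $CN\eta^2/P\le1/2$, and hence total variation distance at most $1/2$. By the triangle inequality, the two expected losses of any estimator at that context sum to at least $\mathrm{TV}(Q_+,Q_-)/2$. Averaging over contexts and signs shows that the minimax total variation error is at least
$$c\min\{1,\sqrt{P/N}\}. \tag{C.1}$$
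Theorem 4.2(ii) gives $P\ge c\,\mathcal C$. The KL lower bound follows from the inequalities of Pinsker and Jensen.

**Step 2: Upper bound.**

We use the standard Hellinger argument for maximum likelihood. Let
$$H(\theta)=1-\mathbb E_{X\sim\nu}\sum_y\sqrt{\mathbb P_\theta(y\mid X)\,\mathbb P_{\theta^*}(y\mid X)},$$
and let $\Lambda(\theta)$ be the likelihood ratio of $\theta$ to $\theta^*$ on the sample. For fixed $\theta$, independence gives $\mathbb E\sqrt{\Lambda(\theta)}\le e^{-NH(\theta)}$.

Let $\hat\theta$ maximize the likelihood, and let $\theta'$ be a nearest point in a fixed minimal $(1/N)$-net. Then $\Lambda(\theta')\ge e^{-1}$. Markov's inequality and a union bound yield
$$\Pr\big(H(\theta')\ge s\big)\le\mathcal N(1/N)\,e^{1/2-Ns}.$$
Integrating gives $\mathbb EH(\theta')\le(\log\mathcal N(1/N)+2)/N$.

We have $\mathbb E_X\mathrm{TV}^2(\mathbb P_{\theta^*},\mathbb P_{\theta'})\le2H(\theta')$, and $\mathrm{TV}(\mathbb P_{\theta'},\mathbb P_{\hat\theta})\le1/N$ at every context. By Theorem 4.2(i) and $N\le h^{10D}$,
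$$\mathbb E\,\mathbb E_X\mathrm{TV}^2(\mathbb P_{\theta^*},\mathbb P_{\hat\theta})\le C\,\mathcal C/N.$$
Jensen's inequality gives the total variation bound. All logits have modulus at most $B$, so all probabilities are at least $c$. Hence $\mathrm{KL}\le\chi^2\le C\,\mathrm{TV}^2\le C$ at every context, which gives the KL bound. ∎

### C.2 Proof of Proposition 5.2

Let $p[i]$ be the frequency of $e_i$ in a context. Every rational point $p$ of $[1/(4d),1/(2d)]^d$ arises from some context. For $w\in[-1/(4d),1/(4d)]^d$, define
$$\Phi_w(p)=\frac1{1-\langle w,p\rangle}-\frac1{1-w[1]}.$$
These functions are holomorphic and uniformly bounded when all $|\operatorname{Re}p[i]|,|\operatorname{Im}p[i]|<1$. For $\gamma\ne0$, the coefficient of $p^\gamma$ is $w^\gamma$ times a multinomial coefficient.

Apply Lemma D.1 with $Z$ the identity and $I=\{\gamma:1\le|\gamma|\le k\}$. We obtain $m\asymp k^d$ parameters $w_i$ and rational points $p^l$. For any signs $\sigma_l$, there is then a vector $\lambda$ with
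$$\sum_i\lambda_i\Phi_{w_i}(p^l)=\frac{\sigma_l}{(4d\,p^l[1])^2}\in[-1,1]\ \text{ for all }l,\qquad\|\lambda\|_1\le e^{Ck}.$$

Define $y_i\in\mathbb R^d$ by $y_i[j]=\log(1-w_i[j])$, and put $V_i=\lambda_ie_1e_1^\top/(1-w_i[1])$. Direct substitution shows that the two heads $(y_ie_1^\top,V_i)$ and $(0,-V_i)$ together output $\lambda_i\,p[1]\,\Phi_{w_i}(p)\,e_1$ on the token $e_1$. They output zero on every other token of the vocabulary.

Use these heads in the first layer with $\gamma_1=0$, and make all other modules the identity. On the context with frequencies $p^l$, the outputs lie in $\mathbb B$ and their mean is $\sigma_l(4d)^{-2}e_1$.

To respect the weight bound, split each head into $\lceil e^{Ck}\rceil$ equal copies. This uses at most $2m\lceil e^{Ck}\rceil\le h$ heads when $k=\lfloor c\log h\rfloor\ge1$. If this value of $k$ is zero, then $h$ is bounded and the single context $(e_1)$ suffices, with $\gamma_1=\pm(4d)^{-2}$ in the first layer. The minimax bound follows from (C.1). ∎

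## D Technical Lemma

**Lemma D.1 (Stable Interpolation).** Fix the following data:

- an open rectangle $\Omega\subset\mathbb C$ containing $0$;
- a dense subset $E$ of a product of $r$ nondegenerate compact intervals in $\Omega\cap\mathbb R$;
- a nondegenerate closed cube $\mathcal W\subset\mathbb R^p$ centered at $0$;
- uniformly bounded holomorphic functions $\{\Phi_w\}_{w\in\mathcal W}$ on $\Omega^r$ that are real on $E$;
- a linear map $Z:\mathbb C^p\to\mathbb C^r$.

Let $k\ge1$, and let $I$ be a set of $m$ multi-indices of degree at most $k$. Suppose that, for every $\gamma\in I$, the Taylor coefficient of $\zeta^\gamma$ in $\Phi_w(Z\zeta)$ equals $c_\gamma w^\gamma$, where $c_\gamma$ is independent of $w$ and $|c_\gamma|\ge\pi^{-k}$. Then there are $w_1,\dots,w_m\in\mathcal W$ and $z^1,\dots,z^m\in E$ such that
$$\|\lambda\|_1\le e^{Ck}\max_l\Big|\sum_i\lambda_i\Phi_{w_i}(z^l)\Big|\quad\text{for all }\lambda\in\mathbb R^m.$$
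Here $C$ depends only on the fixed data.

*Proof.* Since $m\le(k+1)^p\le e^{pk}$, factors of $m$ can be absorbed into $e^{Ck}$.

**Step 1: Choose the parameters.**

Choose $w_1,\dots,w_m\in\mathcal W$ to maximize $|\det(w_i^\gamma)_{i\in[m],\gamma\in I}|$. The maximum is positive, because distinct monomials are linearly independent. By Cramer's rule, there are polynomials $P_i(w)=\sum_{\gamma\in I}P_{i\gamma}w^\gamma$ with $P_i(w_l)=\mathbf 1\{i=l\}$ and $|P_i|\le1$ on $\mathcal W$.

The tensor Chebyshev coefficients of $P_i$ on $\mathcal W$ have modulus at most $2^p$. The monomial coefficients of the $n$-th Chebyshev polynomial have absolute sum at most $3^n$. It follows that $\sum_\gamma|P_{i\gamma}|\le e^{Ck}$.

Let $f=\sum_i\lambda_i\Phi_{w_i}$, and let $f_\gamma$ be the Taylor coefficients of $f\circ Z$. Then $f_\gamma=c_\gamma\sum_l\lambda_lw_l^\gamma$ for $\gamma\in I$, and so
$$\lambda_i=\sum_{\gamma\in I}P_{i\gamma}f_\gamma/c_\gamma.$$
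Fix a closed disc $\mathbb D\subset\Omega$ centered at $0$. The map $Z$ sends a fixed polydisc around $0$ into $\mathbb D^r$. Cauchy's estimates therefore give
$$\|\lambda\|_1\le e^{Ck}\sup_{\mathbb D^r}|f|. \tag{D.1}$$

**Step 2: Pass to the real box.**

We use the two-constants theorem (Ransford, 1995, Section 4.3) in the following form. Let $\mathcal J\subset\Omega$ be a nondegenerate compact interval, and let $g$ be holomorphic on $\Omega$ with $|g|\le1$. Then
$$|g(\zeta)|\le\big(\sup_{\mathcal J}|g|\big)^{\kappa(\zeta)},$$
where $\kappa$ is the harmonic measure of $\mathcal J$ in $\Omega\setminus\mathcal J$, extended by $1$ on $\mathcal J$. The function $\kappa$ is positive and continuous on $\Omega$, so it has a positive minimum on $\mathbb D$.

Let $\Phi_{\max}$ be the uniform bound on the $\Phi_w$. For $\lambda\ne0$, apply the theorem in each variable in turn to $g=f/(\Phi_{\max}\|\lambda\|_1)$. As $E$ is dense in the box, we obtain $\sup_{\mathbb D^r}|g|\le(\sup_E|g|)^{c}$. Combining this with (D.1) and enlarging $C$ gives
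$$\|\lambda\|_1\le e^{Ck}\sup_E|f|. \tag{D.2}$$

**Step 3: Choose the points.**

By (D.2), the $\Phi_{w_i}$ are linearly independent on $E$. The supremum of $|\det(\Phi_{w_i}(z^l))|$ over $E^m$ is thus positive, and it is finite by boundedness. Choose $z^1,\dots,z^m$ attaining at least half of it.

By Cramer's rule, the Lagrange basis of $\operatorname{span}\{\Phi_{w_i}\}$ for these points is bounded by $2$ on $E$. Hence $\sup_E|f|\le2m\max_l|f(z^l)|$. Substituting this into (D.2) proves the lemma. ∎
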